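\documentclass[aps,pra,onecolumn,nofootinbib,10pt]{revtex4-2}

\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage{physics}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{Universality of mixed-dimensional quantum MDS codes: Impurity, matroids and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a homogeneous system, a code that saturates the quantum Singleton bound is pure, and such quantum maximum distance separable (QMDS) codes exist for every admissible length and distance once the local dimension is a large prime power. In a mixed-dimensional system, saturating the bound can force a code to be impure. We show that this makes the existence problem universal. For every finite loopless matroid we compute integers $w_1,\dots,w_n,t$ such that, for every integer $q\ge2$, a QMDS code with local dimensions $q^{w_1},\dots,q^{w_n}$ and dimensional distance $q^{t+1}$ exists if and only if the matroid is represented by a classical, not necessarily linear, code over $q^2$ symbols. The equivalence holds for arbitrary exact quantum codes, with no stabilizer assumption, and the ratios of the $w_i$ can be taken arbitrarily close to one. In particular, for every prime $p$ there are exponents for which QMDS codes exist exactly when $q$ is a power of $p$, although the linear program built from the mixed-dimensional MacWilliams and shadow identities is feasible for all large $q$. Finally, we prove that no algorithm decides, from $w_1,\dots,w_n,t$, whether a QMDS code exists for some $q$, or for some power of two.
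\end{abstract}

\maketitle

\section{Introduction}

A quantum memory assembled from devices of different sizes calls for codes whose parties have different local dimensions. The first question about such codes is how much information they can protect against a given amount of erasure, and the natural benchmark is the quantum Singleton bound. The codes that attain it are called quantum maximum distance separable (QMDS).

For homogeneous systems the qualitative picture has long been known. The bound is due to Knill and Laflamme \cite{KL97} and Rains \cite{Rains99}, and Rains also showed that QMDS codes are pure. Reed--Solomon codes give QMDS codes of every admissible length and distance over all large prime-power alphabets \cite{CGL99,GBR04}. What remains is to find how small the alphabet can be, and weight enumerators are one of the main tools for this \cite{HuberGrassl20}.

Codes over mixed alphabets were studied by Wang \textit{et al.} \cite{Wang13}, and their stabilizer theory is developed in \cite{BallZhang,DongreGunderman}. Ball and Zhang \cite{BallZhang} measured an error by the dimension of its support and proved a Singleton bound for the resulting dimensional distance. Gonz\'alez-Lociga and Ball \cite{GLB26} derived a MacWilliams identity and a linear program for this setting, together with a second Singleton bound for pure codes. The second bound can be strictly smaller than the first, and then every QMDS code is impure. They asked what this forced impurity implies for mixed-dimensional QMDS codes. In related work, Sun and Jafar \cite{SunJafar} determined the quantum storage capacity of several systems with unequal nodes and prescribed erasure patterns. Impure codes are also known to exceed bounds for pure codes in the setting of local recovery \cite{Galindo26}.

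In this work, we answer the question of \cite{GLB26} as far as existence is concerned. We fix exponents $w_1,\dots,w_n,t$ and ask for which integers $q$ there is a QMDS code with local dimensions $q^{w_i}$ and dimensional distance $q^{t+1}$. When the two Singleton bounds agree, every large prime power works, as in the homogeneous case. When they differ, the set of admissible $q$ can be as complicated as the representation problem of an arbitrary matroid.

Our central result, Theorem \ref{thm:main}, assigns exponents to every loopless matroid so that, for each $q\ge2$, a QMDS code exists if and only if the matroid is represented by an almost affine code over $q^2$ symbols. One direction is an explicit construction. The other shows that any QMDS code with these parameters, stabilizer or not, contains a classical representation in one of its reduced states. It follows that some parameters admit QMDS codes only when $q$ is a power of a prescribed prime, a restriction that the linear program of \cite{GLB26} misses for all large $q$. Theorem \ref{thm:main} also applies to partially specified rank functions, and we use this to prove that it is undecidable whether any $q$ works. There is thus no effective classification of the exponents of mixed-dimensional QMDS codes. All of these statements concern exact codes that attain the bound exactly.

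The classical side of our correspondence is well studied. Representations of matroids by nonlinear codes arose in secret sharing \cite{BrickellDavenport} and were developed by Simonis and Ashikhmin \cite{SimonisAshikhmin} and Mat\'u\v{s} \cite{Matus99}. Their dependence on the alphabet size appears in \cite{Matus99,DFZ06}. K\"uhne and Yashfe \cite{KuhneYashfe} proved that representability by random variables is undecidable, and Li \cite{Li23} proved that solvability of network coding problems is undecidable. Sarvepalli and Raussendorf \cite{Sarvepalli10} built quantum secret sharing schemes from representable self-dual matroids. In these problems one is free to prescribe a matroid, a network or an access structure. Here only the local dimensions and a single distance are prescribed, and the corresponding classical problem is solved by Reed--Solomon codes.

The article is structured as follows. Section \ref{sec:prelim} introduces QMDS codes and rank patterns. Section \ref{sec:profile} turns a rank pattern into code parameters, and Section \ref{sec:main} proves the universality theorem. Section \ref{sec:alphabets} applies it to Latin squares, to the linear program and to undecidability.

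\section{Mixed-dimensional QMDS codes and rank patterns}\label{sec:prelim}

\subsection{Profiles and their spectra}

Let $\mathbb{H}=\bigotimes_{i=1}^n\mathbb{C}^{D_i}$ and $[n]=\{1,\dots,n\}$. For a subsystem $X\subseteq[n]$ we write $\dim X=\prod_{i\in X}D_i$ and denote its complement by $X^c$. Following \cite{BallZhang,GLB26}, a $(((D_1,\dots,D_n),K,D))$ code is a $K$-dimensional subspace $\mathcal{Q}\subseteq\mathbb{H}$ satisfying the Knill--Laflamme conditions for all operators supported on a subsystem $X$ with $\dim X<D$.

Choose an orthonormal basis $\{\ket{j_\mathcal{Q}}\}$ of $\mathcal{Q}$, introduce a reference system $R$ of dimension $K$, and let $\rho$ be the pure state $K^{-1/2}\sum_j\ket{j}_R\ket{j_\mathcal{Q}}$. The Knill--Laflamme conditions are then equivalent to
\begin{equation}\label{eq:decoupling}
\rho_{RX}=\frac{\one_R}{K}\otimes\rho_X\qquad\text{whenever }\dim X<D .
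\end{equation}
Conversely, every pure state satisfying Eq.~\eqref{eq:decoupling} arises from such a code. The code is \textit{pure} if all these $\rho_X$ are maximally mixed.

The Singleton bound of \cite{BallZhang} states that $K\le\dim C$ for every partition $[n]=A\sqcup B\sqcup C$ with $\dim A<D$ and $\dim B<D$. We call such a partition \textit{tight} if $K=\dim C$. A code with $K>1$ is \textit{QMDS} if it has a tight partition. The bound for pure codes in \cite{GLB26} is $K\le\dim[n]/(\dim X)^2$ for every $X$ with $\dim X<D$.

To let the alphabet vary while the shape of the system stays fixed, we write all dimensions as powers of a common base.

\begin{definition}
Let $w_1,\dots,w_n$ and $t$ be positive integers and put $w(X)=\sum_{i\in X}w_i$. A subsystem $X$ is erasable if $w(X)\le t$. Let
\begin{equation*}
r=\max\{w(A)+w(B)\,:\,A,B\text{ disjoint and erasable}\},\qquad k=w([n])-r .
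\end{equation*}
We call $P=(w_1,\dots,w_n;t)$ a profile if $k\ge1$. Its spectrum $\Spec(P)$ is the set of integers $q\ge2$ for which a $(((q^{w_1},\dots,q^{w_n}),q^k,q^{t+1}))$ code exists.
\end{definition}

These are exactly the QMDS codes with local dimensions $q^{w_i}$ and dimensional distance $q^{t+1}$. The pure ones are easy to account for.

\begin{proposition}\label{prop:pure}
Let $t^*$ be the largest weight of an erasable subsystem, so that $r\le2t^*$. If $r<2t^*$, every QMDS code with profile $P$ is impure. If $r=2t^*$, a pure QMDS code with profile $P$ exists for every prime power $q\ge w([n])$.
\end{proposition}

\begin{proof}
The bound for pure codes reads $k\le w([n])-2t^*$, which gives the first claim. For the second, take a pure homogeneous $[[w([n]),w([n])-2t^*,t^*+1]]_q$ code \cite{GBR04} and give $w_i$ of its qudits to party $i$.
\end{proof}

Grouping the coordinates of a classical Reed--Solomon code in the same way always attains the classical Singleton bound $q^{w([n])-t^*}$. The phenomena below are therefore specific to impure quantum codes.

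\subsection{The deficiency of a subsystem}

Write $H(X)$ for the von Neumann entropy of $\rho_X$. We measure impurity by the \textit{deficiency}
\begin{equation*}
\delta(X)=\log\dim X-H(X).
\end{equation*}
For disjoint $X$ and $C$, the difference $\delta(X\cup C)-\delta(X)$ is the relative entropy of $\rho_{X\cup C}$ with respect to $\rho_X\otimes\one_C/\dim C$. It is nonnegative, and it vanishes exactly when these two states are equal. The next lemma is the equality case of the entropic proof of the Singleton bound \cite{CerfCleve,BallZhang}.

\begin{lemma}\label{lem:tight}
In a $(((D_1,\dots,D_n),K,D))$ code, every $X$ with $\dim X<D$ satisfies
\begin{equation}\label{eq:balance}
\delta(X)-\delta(X^c)=\log\frac{K(\dim X)^2}{\dim[n]} .
\end{equation}
If $(A,B,C)$ is a tight partition, then $\rho_{A\cup C}=\rho_A\otimes\one_C/\dim C$ and $\rho_{B\cup C}=\rho_B\otimes\one_C/\dim C$.
\end{lemma}

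\begin{proof}
Since $\rho$ is a pure state, Eq.~\eqref{eq:decoupling} gives $H(X^c)=H(RX)=\log K+H(X)$, which is Eq.~\eqref{eq:balance}. Adding this equation for $X=A$ and $X=B$ and using $K=\dim C$, we obtain
\begin{equation*}
[\delta(A\cup C)-\delta(A)]+[\delta(B\cup C)-\delta(B)]=0 .
\end{equation*}
Both brackets are nonnegative, so both vanish.
\end{proof}

\begin{example}
The profile $(1,1,3;2)$ has $r=2<2t^*$ and $k=3$. Its spectrum contains every $q$, since we can keep the first two parties in a fixed state and store the information in the third.

The profile $(2,2,2,3;4)$ has $r=7<2t^*$ and $k=2$, and its spectrum is empty. Indeed, the partition $(\{1,2\},\{4\},\{3\})$ is tight, as are its images under permutations of the first three parties. Lemma \ref{lem:tight} then makes $\rho_{\{1,2\}}$ maximally mixed, whereas Eq.~\eqref{eq:balance} requires $\delta(\{1,2\})\ge\log q$. These erasure patterns are those of a wheel in the sense of \cite{SunJafar}.
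\end{example}

\subsection{Rank patterns}

The classical objects that we encode are rank functions of which only some values need be specified.

\begin{definition}
A rank pattern $\mathfrak{M}=(\Omega,\mathcal{L},\rk)$ consists of a finite nonempty set $\Omega$, a family $\mathcal{L}$ of subsets of $\Omega$ containing $\emptyset$, $\Omega$ and all singletons, and a function $\rk:\mathcal{L}\to\mathbb{Z}$ such that $\rk(\emptyset)=0$, $\rk(\{e\})=1$ for all $e\in\Omega$, and
\begin{equation}\label{eq:pattern}
0\le\rk(F')-\rk(F)\le|F'\setminus F|\qquad\text{for all }F\subseteq F'\text{ in }\mathcal{L}.
\end{equation}
\end{definition}

\begin{definition}
Let $Q\ge2$ be an integer. A realization of $\mathfrak{M}$ over $Q$ symbols is a code $\mathcal{C}\subseteq\{1,\dots,Q\}^\Omega$ such that, for every $F\in\mathcal{L}$, the restriction $c\mapsto c_F$ takes $Q^{\rk(F)}$ values on $\mathcal{C}$, each equally often. An entropic realization in base $Q$ is a family $(J_e)_{e\in\Omega}$ of random variables with finite ranges such that $H(J_F)=\rk(F)\log Q$ for every $F\in\mathcal{L}$, where $J_F=(J_e)_{e\in F}$.
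\end{definition}

A loopless matroid is a rank pattern in which $\mathcal{L}$ consists of all subsets. Its realizations are known as almost affine codes \cite{SimonisAshikhmin} or partition representations \cite{Matus99}, and they include its linear representations over $\mathbb{F}_Q$. A uniformly random word of a realization is an entropic realization. For matroids there is a well-known converse \cite{BrickellDavenport,Matus99}, whose short proof we recall.

\begin{lemma}\label{lem:uniform}
(a) Let $h\ge3$. If any $h-1$ of the random variables $J_1,\dots,J_h$ are independent and determine the remaining one, then each $J_i$ is uniform on its support.

(b) A loopless matroid with an entropic realization in base $Q$ has a realization over $Q$ symbols.
\end{lemma}

\begin{proof}
(a) Let $p_i$ be the distribution of $J_i$. A point $c$ of the joint support has probability $\prod_{i\ne1}p_i(c_i)=\prod_{i\ne2}p_i(c_i)$, so $p_1(c_1)=p_2(c_2)$. Since $J_1$ and $J_2$ are independent, every pair of their values occurs. Hence $p_1$ is constant on its support, and the same holds for each $p_i$.

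(b) If $e$ lies in a circuit of size at least three, then $J_e$ is uniform on $Q$ values by (a). Otherwise the parallel class of $e$ is a direct summand of rank one, and we replace its variables by copies of one new, independent variable that is uniform on $Q$ values. Now let $F_0$ be a basis of $F\subseteq\Omega$. The variables indexed by $F_0$ are independent and determine $J_F$, so $J_F$ is uniform on $Q^{\rk(F)}$ values. The support of $J_\Omega$ is therefore a realization.
\end{proof}

\section{The profile of a rank pattern}\label{sec:profile}

Equation \eqref{eq:balance} lets us dictate a difference of deficiencies by choosing the weight of an erasable subsystem. We will use this to prescribe the deficiencies of a distinguished set $V$ of parties. To each relevant subset $Y\subseteq V$ we attach auxiliary parties that bring $Y$ just below the erasure threshold. The weights have a coarse part, which selects these subsystems, and a fine part, which records the ranks.

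\begin{notation}\label{not:parties}
Given a rank pattern $\mathfrak{M}=(\Omega,\mathcal{L},\rk)$, we fix the following.
\begin{itemize}
\item Let $V=\Omega\times\{1,2,3\}$, let $m=|V|$ and let $\pi:V\to\Omega$ be the projection. We write $e_1,e_2,e_3$ for the three elements above $e$ and call them \textit{twins}.
\item Let $\mathcal{Y}$ be the family of all $Y\subseteq V$ such that $\pi(Y)$ and $\pi(V\setminus Y)$ belong to $\mathcal{L}$. It is closed under complements in $V$. It contains $\emptyset$, all singletons, all pairs of twins, and $F\times\{1\}$ for every $F\in\mathcal{L}$.
\item For $Y\in\mathcal{Y}$, put
\begin{equation*}
\nu(Y)=|Y|-\rk(\pi(Y)),\qquad\alpha(Y)=\rk(\Omega)-\rk(\pi(Y)).
\end{equation*}
By Eq.~\eqref{eq:pattern}, $\alpha(Y)\ge0$, and $\nu(Y)\le\nu(Y')$ whenever $Y\subseteq Y'$.
\item Let $\mathcal{S}$ be a set of \textit{selectors} $\sigma$, each labelled by a set $Y_\sigma\in\mathcal{Y}$. The empty set labels three selectors and every other set labels two. Thus $g=|\mathcal{S}|-1$ is even and at least four.
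\item Each selector is given its own block $S_\sigma$ of $m+1-|Y_\sigma|$ new parties. One of them, $\ell_\sigma$, is the \textit{leader} of the block.
\item The set $[n]$ of all parties is the disjoint union of $V$ and the blocks $S_\sigma$. The \textit{critical subsystems} are the sets $X_\sigma=Y_\sigma\cup S_\sigma$, each of size $m+1$.
\end{itemize}
\end{notation}

We begin with the coarse weights.

\begin{lemma}\label{lem:coarse}
For every integer $L>n$ one can compute positive integers $a_1,\dots,a_n$ and $T$ such that $a(X)\coloneqq\sum_{i\in X}a_i$ equals $T$ if and only if $X$ is critical, and $\max_ia_i\le\frac{L}{L-2}\min_ia_i$.
\end{lemma}

\begin{proof}
The indicator vectors $x\in\{0,1\}^n$ of the critical subsystems are exactly the common zeros in $\{0,1\}^n$ of the affine forms
\begin{equation*}
x_i-x_{\ell_\sigma}\quad(\sigma\in\mathcal{S},\ i\in S_\sigma),\qquad
\sum_{\sigma}x_{\ell_\sigma}-1,\qquad
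x_v-\sum_{\sigma:\,v\in Y_\sigma}x_{\ell_\sigma}\quad(v\in V),\qquad
\sum_{i=1}^nx_i-(m+1).
\end{equation*}
List these forms as $f_0,\dots,f_s$, with the last one displayed as $f_s$, and define $a_i$ and $T$ by $\sum_ia_ix_i-T=\sum_jL^jf_j(x)$. On $\{0,1\}^n$ each $f_j(x)$ is an integer of absolute value at most $n<L$. Considering the lowest nonzero term modulo the next power of $L$ shows that the sum vanishes only if every $f_j(x)$ does. The coefficient of $x_i$ is $1$ in $f_s$ and lies in $\{0,\pm1\}$ in the other forms. Hence $|a_i-L^s|<L^s/(L-1)$, which gives positivity and the bound on the ratio.
\end{proof}

For the fine weights, put $\alpha_\sigma=\alpha(Y_\sigma)$, $\beta_\sigma=\alpha(V\setminus Y_\sigma)$ and $\beta=\sum_\sigma\beta_\sigma$. Define
\begin{equation}\label{eq:fine}
\lambda_i=\begin{cases}2&\text{if }i\in V,\\ \alpha_\sigma+\beta-\beta_\sigma&\text{if }i=\ell_\sigma,\\ 0&\text{otherwise,}\end{cases}
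\qquad\qquad k_0=\sum_\sigma\alpha_\sigma+(g-2)\beta .
\end{equation}
All of these numbers are nonnegative. With $\lambda(X)=\sum_{i\in X}\lambda_i$ and $\Lambda=\lambda([n])$, direct substitution gives
\begin{equation}\label{eq:finesums}
\Lambda-k_0=2(m+\beta),\qquad\lambda(X_\sigma)=m+\beta+\nu(Y_\sigma)-\nu(V\setminus Y_\sigma).
\end{equation}
Finally, put $N=a([n])$, choose an integer $M>2\Lambda+2N$, and define $P_\mathfrak{M}=(w_1,\dots,w_n;t)$ by
\begin{equation}\label{eq:profile}
w_i=Ma_i+\lambda_i,\qquad t=MT+\Lambda .
\end{equation}
None of these choices involves $q$. Taking $L$ and then $M$ large makes $\max_iw_i/\min_iw_i$ as close to one as we wish.

\begin{proposition}\label{prop:profile}
For $P_\mathfrak{M}$, a subsystem $X$ is erasable if and only if $a(X)\le T$. Moreover,
\begin{equation}\label{eq:parameters}
r=2(MT+m+\beta),\qquad k=M(N-2T)+k_0\ge1,\qquad w(X_\sigma)=\frac r2+\nu(Y_\sigma)-\nu(V\setminus Y_\sigma).
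\end{equation}
If $Y_{\sigma'}=V\setminus Y_\sigma$, then $X_\sigma$, $X_{\sigma'}$ and the union of the remaining blocks form a tight partition of any QMDS code with this profile.
\end{proposition}

\begin{proof}
The first claim holds because $0\le\lambda(X)\le\Lambda<M$. Put $r'=2(MT+m+\beta)$. By Eq.~\eqref{eq:finesums}, the formula for $w(X_\sigma)$ holds with $r'$ in place of $r$.

Two disjoint erasable subsystems that are not both critical have total weight at most $M(2T-1)+\Lambda<r'$. If $X_\sigma$ and $X_{\sigma'}$ are disjoint, then $Y_\sigma\subseteq V\setminus Y_{\sigma'}$ and $Y_{\sigma'}\subseteq V\setminus Y_\sigma$. Since $\nu$ is monotone,
\begin{equation*}
w(X_\sigma)+w(X_{\sigma'})=r'+[\nu(Y_\sigma)-\nu(V\setminus Y_{\sigma'})]+[\nu(Y_{\sigma'})-\nu(V\setminus Y_\sigma)]\le r',
\end{equation*}
with equality when the labels are complementary. Hence $r=r'$, and the stated partitions are tight. The formula for $k$ follows from Eq.~\eqref{eq:finesums}. We have $N>2T$ because two disjoint critical subsystems do not exhaust $[n]$.
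\end{proof}

\section{The universality theorem}\label{sec:main}

The proof rests on four lemmas. The first two build a QMDS code from a realization of $\mathfrak{M}$, and the other two recover random variables from an arbitrary QMDS code. Throughout this section $q\ge2$ is any integer and $Q=q^2$.

\subsection{Construction of the codes}

Let $d\ge1$, let $\mathsf{X}$ and $\mathsf{Z}$ be the shift and clock operators on $\mathbb{C}^d$, and write $W_u=\mathsf{X}^{u_1}\mathsf{Z}^{u_2}$ for $u\in\mathbb{Z}_d^2$. We use two standard families of states, both indexed by $\mathbb{Z}_d^2$.

The generalized Bell states $\ket{\Phi_u}$ form an orthonormal basis of $\mathbb{C}^d\otimes\mathbb{C}^d$. Each of them has maximally mixed halves.

Since $g$ is even, $\mathsf{X}^{\otimes g}$ and $(\mathsf{Z}\otimes\mathsf{Z}^{-1})^{\otimes g/2}$ commute. They split $(\mathbb{C}^d)^{\otimes g}$ into $d^2$ joint eigenspaces, each of dimension $d^{g-2}$. Let $\ket{\Theta_u}$ be a maximally entangled state between the eigenspace with label $u$ and a reference of dimension $d^{g-2}$. Every nonidentity $W_v$ acting on a single qudit maps each eigenspace to a different one. Therefore, in $\ket{\Theta_u}$, the reference together with any one qudit is maximally mixed. Also, tracing out the $g$ qudits annihilates $\ketbra{\Theta_u}{\Theta_{u'}}$ whenever $u\ne u'$.

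We first treat the critical subsystems, using only the fine weights. The device of giving the words of each fibre their own auxiliary labels is borrowed from block spreading in design theory \cite{Blanchard}.

\begin{lemma}\label{lem:fine}
Suppose that $\mathfrak{M}$ has a realization over $Q$ symbols. Then there is a pure state $\rho^0$ of $n$ parties of dimensions $q^{\lambda_i}$ and a reference $R_0$ of dimension $K_0=q^{k_0}$ such that
\begin{equation*}
\rho^0_{R_0X}=\frac{\one_{R_0}}{K_0}\otimes\rho^0_X\qquad\text{for every critical }X.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\mathcal{C}$ be the realization, and regard its words as words on $V$ by repeating each coordinate three times. For $Y\in\mathcal{Y}$, each fibre of $c\mapsto c_Y$ contains $d^2$ words, where $d=q^{\alpha(Y)}$. Choose a map $u_Y:\mathcal{C}\to\mathbb{Z}_d^2$ that is bijective on every fibre. Let $\rho^0$ be the state
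\begin{equation*}
\ket{\Psi_0}=\frac{1}{\sqrt{|\mathcal{C}|}}\sum_{c\in\mathcal{C}}\ket{c}_V\otimes\ket{\psi_c},\qquad
\ket{\psi_c}=\bigotimes_{\sigma\in\mathcal{S}}\ket*{\Phi_{u_{Y_\sigma}(c)}}\otimes\ket*{\Theta_{u_{V\setminus Y_\sigma}(c)}} .
\end{equation*}
The factor $\Phi$ of $\sigma$ has $d=q^{\alpha_\sigma}$ and is shared between $\ell_\sigma$ and $R_0$. The factor $\Theta$ of $\sigma$ has $d=q^{\beta_\sigma}$. Its $g$ qudits go to the $g$ leaders other than $\ell_\sigma$, and its reference is part of $R_0$. The resulting dimensions are those of Eq.~\eqref{eq:fine}.

Fix $\sigma$, write $Y=Y_\sigma$, and let $\operatorname{Tr}'$ denote the trace over all leaders other than $\ell_\sigma$. Then
\begin{equation*}
\rho^0_{R_0X_\sigma}=\frac{1}{|\mathcal{C}|}\sum_{c,c':\ c_{V\setminus Y}=c'_{V\setminus Y}}\ketbra{c_Y}{c'_Y}\otimes\operatorname{Tr}'\ketbra{\psi_c}{\psi_{c'}} .
\end{equation*}
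If $c\ne c'$ in this sum, then $u_{V\setminus Y}(c)\ne u_{V\setminus Y}(c')$. All $g$ qudits of the factor $\Theta$ of $\sigma$ are traced out, so the term vanishes.

Now let $c=c'$. The factor $\Phi$ of $\sigma$ survives whole. What remains of any other factor is either its reference part, or the reference part of some $\Theta$ together with one qudit, and in both cases it is maximally mixed. As $c$ runs over the words with a given restriction $c_Y$, the label $u_Y(c)$ takes each value once. The surviving Bell state therefore also averages to the maximally mixed state. Hence $\rho^0_{R_0X_\sigma}$ is the tensor product of $\rho^0_Y$ with the maximally mixed state of $R_0$ and $S_\sigma$.
\end{proof}

The remaining erasable subsystems have $a(X)<T$. We protect against them by encrypting $R_0$ with a key hidden in a polynomial code. Polynomial codes are used for quantum secret sharing in \cite{CGL99}, and the idea of encrypting a quantum secret with a shared classical key comes from \cite{Nascimento01}. What matters here is that storing the key requires no additional dimension.

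\begin{lemma}\label{lem:coarsecode}
If a state as in Lemma \ref{lem:fine} exists, then $q\in\Spec(P_\mathfrak{M})$.
\end{lemma}

\begin{proof}
Let $\mathbb{A}$ be the ring of order $q^M$ that is a product of one finite field for each prime dividing $q$. Every factor has at least $2^M>2N$ elements, so $\mathbb{A}$ contains $2N-2T+1$ points with pairwise invertible differences. Assign $a_i$ of these points to party $i$ and $N-2T$ of them to a reference $R_1$, and call the last point $\xi$.

Let $f$ be a uniformly random polynomial over $\mathbb{A}$ of degree less than $N-T$. By interpolation, its values at any $N-T$ of the points are independent and uniform, and they determine $f$. Write $\ket{f}$ for the basis state in which $R_1$ and the parties hold the values of $f$ at their points. Since $M>2k_0$, there is a map $\kappa:\mathbb{A}\to\mathbb{Z}_{K_0}^2$ whose fibres all have the same size. Let $\rho$ be the state
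\begin{equation*}
\ket{\Psi}=|\mathbb{A}|^{-(N-T)/2}\sum_f\ket{f}\otimes W_{\kappa(f(\xi))}\ket{\Psi_0},
\end{equation*}
where the Weyl operator acts on $R_0$. Party $i$ has dimension $q^{Ma_i+\lambda_i}=q^{w_i}$. By Eq.~\eqref{eq:parameters}, the reference $R=R_1R_0$ has dimension $q^k$.

Let $X$ be erasable, so that $a(X)\le T$. The complement of $X$ holds at least $N-T$ values of $f$, and tracing it out removes all terms between different polynomials. Thus
\begin{equation*}
\rho_{RX}=\mathbb{E}_f\left[\ketbra{f_{R_1X}}{f_{R_1X}}\otimes W_{\kappa(f(\xi))}\,\rho^0_{R_0X}\,W_{\kappa(f(\xi))}^\dagger\right],
\end{equation*}
where $f_{R_1X}$ is the list of the $N-2T+a(X)\le N-T$ values held by $R_1$ and $X$. This list is uniformly distributed.

If $a(X)=T$, then $X$ is critical, and the second factor equals $\one_{R_0}/K_0\otimes\rho^0_X$ for every $f$. If $a(X)<T$, then $f(\xi)$ is uniform and independent of $f_{R_1X}$. The second factor is then averaged over all Weyl operators on $R_0$, which again gives $\one_{R_0}/K_0\otimes\rho^0_X$. In both cases Eq.~\eqref{eq:decoupling} holds.
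\end{proof}

\subsection{The reduced state on $V$}

We now take logarithms in base $Q$. For a party $i$ and a subsystem $X$ not containing it, put
\begin{equation*}
\partial_i(X)=\delta(X\cup\{i\})-\delta(X)=\log D_i-H(i\,|\,X)\ge0 .
\end{equation*}
If $X$ and $Z$ are disjoint and do not contain $i$, then
\begin{equation}\label{eq:ssa}
\partial_i(X\cup Z)-\partial_i(X)=I(i:Z\,|\,X)\ge0
\end{equation}
by strong subadditivity \cite{LiebRuskai}.

\begin{lemma}\label{lem:entropies}
Every QMDS code with profile $P_\mathfrak{M}$ and base $q$ has the following properties.
\begin{enumerate}
\item[(a)] If $i,j\in V$ are distinct twins, then $\delta(\{j\})=0$, $I(j:i)=1$ and $I(j:V\setminus\{i,j\}\,|\,i)=0$.
\item[(b)] For every $F\in\mathcal{L}$, we have $\delta(F\times\{1\})=|F|-\rk(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first remove the auxiliary parties. Given $\sigma$, choose a second selector $\sigma'$ with the same label, and a selector $\sigma''$ with the complementary label. The block $S_\sigma$ lies in the third part of the tight partition determined by $X_{\sigma'}$ and $X_{\sigma''}$. By Lemma \ref{lem:tight}, it is maximally mixed and uncorrelated with $X_{\sigma'}\supseteq Y_\sigma$. Hence
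\begin{equation*}
\delta(X_\sigma)=\delta(Y_\sigma)\qquad\text{for every }\sigma .
\end{equation*}
Applying Lemma \ref{lem:tight} to the tight partition determined by $X_\sigma$ and $X_{\sigma''}$ now gives $\delta(X_\sigma^c)=\delta(X_{\sigma''})=\delta(V\setminus Y_\sigma)$. In base $Q$, the right-hand side of Eq.~\eqref{eq:balance} is $w(X)-r/2$. By Eq.~\eqref{eq:parameters}, we conclude that
\begin{equation*}
\delta(Y)-\delta(V\setminus Y)=\nu(Y)-\nu(V\setminus Y)\qquad\text{for every }Y\in\mathcal{Y}.
\end{equation*}
Subtract from this the case $Y=\emptyset$. If $\pi(V\setminus Y)=\Omega$, then $\nu(V)-\nu(V\setminus Y)=|Y|$, and we obtain
\begin{equation}\label{eq:master}
\delta(Y)+[\delta(V)-\delta(V\setminus Y)]=\nu(Y)+|Y| .
\end{equation}

For $Y=\{i\}$, Eq.~\eqref{eq:master} reads
\begin{equation}\label{eq:single}
\partial_i(\emptyset)+\partial_i(V\setminus\{i\})=1 .
\end{equation}
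By Eq.~\eqref{eq:ssa}, it follows that $\partial_i(X)\le1$ for all $i\in V$ and $X\subseteq V\setminus\{i\}$. For a pair of twins $Y=\{i,j\}$ we have $\nu(Y)=1$, and Eq.~\eqref{eq:master} reads
\begin{equation*}
\partial_i(\emptyset)+\partial_j(\{i\})+\partial_i(V\setminus\{i\})+\partial_j(V\setminus\{i,j\})=3 .
\end{equation*}
The first and third terms add up to one, and each of the other two is at most one. Hence $\partial_j(\{i\})=1$. By monotonicity, $\partial_j(X)=1$ for every $X\subseteq V\setminus\{j\}$ that contains a twin of $j$. Equation \eqref{eq:single} then gives $\partial_j(\emptyset)=0$, and (a) follows from Eq.~\eqref{eq:ssa}.

For (b), let $Y=F\times\{1\}$ and add the elements of $Y$ to $V\setminus Y$ one at a time. Each has a twin already present, so $\delta(V)-\delta(V\setminus Y)=|Y|$. Equation \eqref{eq:master} gives $\delta(Y)=\nu(Y)=|F|-\rk(F)$.
\end{proof}

To pass from entropies to classical variables we use the theorem of Hayden, Jozsa, Petz and Winter \cite{HJPW}. It states that if a finite-dimensional state satisfies $I(A:Z\,|\,B)=0$, then there is a decomposition $\mathbb{H}_B=\bigoplus_jB_j^L\otimes B_j^R$ for which
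\begin{equation}\label{eq:hjpw}
\rho_{ABZ}=\bigoplus_jp_j\,\rho_{AB_j^L}\otimes\rho_{B_j^RZ}.
\end{equation}
The next lemma is a quantum form of the classical double Markov property. Combining several Markov conditions through Eq.~\eqref{eq:hjpw} is a method of Linden and Winter \cite{LindenWinter}.

\begin{lemma}\label{lem:markov}
Suppose that $I(A:Z\,|\,B)=I(B:Z\,|\,A)=0$. Then there are projective measurements on $A$ and on $B$ whose outcomes agree with probability one, and a decomposition
\begin{equation*}
\rho_{ABZ}=\sum_xp_x\,\tau^x_{AB}\otimes\zeta^x_Z
\end{equation*}
in which the state $\tau^x$ gives the outcome $x$ with certainty.
\end{lemma}

\begin{proof}
By the chain rule, the hypotheses give $I(A:Z)=I(AB:Z)=I(B:Z)$. In Eq.~\eqref{eq:hjpw}, let $\zeta_j$ be the reduction of $\rho_{B_j^RZ}$ to $Z$, and put $\chi=H(Z)-\sum_jp_jH(\zeta_j)$. The block structure gives
\begin{equation*}
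I(B:Z)=\chi+\sum_jp_j\,I(B_j^R:Z).
\end{equation*}
On the other hand, $\rho_{AZ}$ is obtained from $\sum_jp_j\ketbra{j}{j}\otimes\zeta_j$ by a channel on the first factor, so $I(A:Z)\le\chi$. Therefore every $\rho_{B_j^RZ}$ with $p_j>0$ is a product state.

Merging the indices with equal $\zeta_j$, we obtain $\rho_{ABZ}=\sum_\zeta p_\zeta\,\tau^\zeta_{AB}\otimes\zeta$. Here $\zeta$ runs over finitely many distinct states, and there is a projective measurement $\{P^B_\zeta\}$ on $B$ for which $\tau^\zeta$ gives the outcome $\zeta$ with certainty. Exchanging the roles of $A$ and $B$ gives a second decomposition of this form and a measurement $\{P^A_\zeta\}$ on $A$. The operator $\operatorname{Tr}_{AB}[(P^A_\zeta\otimes P^B_{\zeta'})\rho_{ABZ}]$ is a multiple of $\zeta'$ by the first decomposition and a multiple of $\zeta$ by the second. It vanishes unless $\zeta=\zeta'$, so the two outcomes agree.
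\end{proof}

\subsection{Statement and proof}

\begin{theorem}\label{thm:main}
Given a rank pattern $\mathfrak{M}$ and a rational $\varepsilon>0$, one can compute a profile $P_\mathfrak{M}$ with $\max_iw_i\le(1+\varepsilon)\min_iw_i$ such that the following hold for every integer $q\ge2$.
\begin{enumerate}
\item[(a)] If $\mathfrak{M}$ has a realization over $q^2$ symbols, then $q\in\Spec(P_\mathfrak{M})$.
\item[(b)] If $q\in\Spec(P_\mathfrak{M})$, then $\mathfrak{M}$ has an entropic realization in base $q^2$.
\item[(c)] Every QMDS code with profile $P_\mathfrak{M}$ is impure.
\end{enumerate}
In particular, if $\mathfrak{M}$ is a loopless matroid, then
\begin{equation*}
\Spec(P_\mathfrak{M})=\{q\ge2\,:\,\mathfrak{M}\text{ has a realization over }q^2\text{ symbols}\}.
\end{equation*}
\end{theorem}

\begin{proof}
Take the profile of Eq.~\eqref{eq:profile}. Part (a) follows from Lemmas \ref{lem:fine} and \ref{lem:coarsecode}. For (c), a selector with $Y_\sigma=V$ has $w(X_\sigma)=r/2+\nu(V)>r/2$, so Proposition \ref{prop:pure} applies.

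To prove (b), take a QMDS code and fix $e\in\Omega$. By Lemma \ref{lem:entropies}(a), we may apply Lemma \ref{lem:markov} with $A=e_2$, $B=e_1$ and $Z=V\setminus\{e_1,e_2\}$. Let $\mathcal{M}_e$ be the channel that performs the resulting measurement on $e_1$, and let $\mathcal{N}_e$ be the channel that prepares $\operatorname{Tr}_A\tau^x$ on input $x$. The decomposition in Lemma \ref{lem:markov} shows that
\begin{equation}\label{eq:recover}
(\mathcal{N}_e\circ\mathcal{M}_e)(\rho_{V\setminus\{e_2\}})=\rho_{V\setminus\{e_2\}} .
\end{equation}
The measurements $\mathcal{M}_e$ act on different parties, so their outcomes $J_e$ are jointly distributed.

The outcome $J_e$ can also be read on $e_2$, and data processing gives $H(J_e)\le I(e_1:e_2)=1$. By Eq.~\eqref{eq:recover} and data processing, $1=I(e_1:e_3)\le I(J_e:e_3)\le H(J_e)$. Thus $H(J_e)=1$.

Now let $F\in\mathcal{L}$ and $Y=F\times\{1\}$. The channel $\bigotimes_{e\in F}\mathcal{M}_e$ sends $\rho_Y$ to the distribution of $J_F$. By Eq.~\eqref{eq:recover}, the channel $\bigotimes_{e\in F}\mathcal{N}_e$ sends this distribution back to $\rho_Y$. The relative entropy between a state and the product of its one-party marginals cannot increase under a product channel, so it is the same for both. Using Lemma \ref{lem:entropies}, we find
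\begin{equation*}
|F|-H(J_F)=\sum_{i\in Y}H(i)-H(Y)=\delta(Y)-\sum_{i\in Y}\delta(\{i\})=|F|-\rk(F).
\end{equation*}
Hence $(J_e)$ is an entropic realization in base $Q=q^2$. The statement about matroids follows from (a), (b) and Lemma \ref{lem:uniform}(b).
\end{proof}

\section{Alphabets of mixed-dimensional QMDS codes}\label{sec:alphabets}

We now apply Theorem \ref{thm:main} to particular rank patterns.

\subsection{Latin squares and groups}

\begin{corollary}\label{cor:mols}
For every $h\ge1$ there is a profile whose spectrum consists of those $q\ge2$ for which $h$ mutually orthogonal Latin squares of order $q^2$ exist.
\end{corollary}

\begin{proof}
A realization of the uniform matroid of rank two on $h+2$ elements is an orthogonal array of strength two and index one with $h+2$ columns. Such an array is equivalent to $h$ mutually orthogonal Latin squares.
\end{proof}

\begin{example}
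Take $h=35$ and $q=6$. We obtain one explicit set of code parameters, with all local dimensions powers of six, for which a QMDS code exists if and only if there is a projective plane of order $36$.
\end{example}

Our other applications use Latin squares to encode groups. Let $\mathcal{G}$ be a finite set of symbols containing a symbol $1$. Let $\mathcal{R}\subseteq\mathcal{G}^3$ contain $(1,s,s)$ and $(s,1,s)$ for every $s\in\mathcal{G}$, and put
\begin{equation}\label{eq:presentation}
\Gamma=\langle\,\mathcal{G}\mid ss'=s''\text{ for }(s,s',s'')\in\mathcal{R}\,\rangle .
\end{equation}
Any finite presentation can be brought effectively to this form, by adding symbols for the identity, for the inverses of the generators and for the initial segments of the relators. The following lemma is a version of the argument with Dowling geometries in \cite{Matus99,KuhneYashfe}. We call two random variables \textit{equivalent} if each determines the other.

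\begin{lemma}\label{lem:group}
Let $h\ge3$. Let $x_i$ for $1\le i\le h$, and $y^s_{ij}$ for $s\in\mathcal{G}$ and $i<j$, be random variables with finite ranges, each of entropy $\log Q$. Suppose that
\begin{enumerate}
\item[(i)] $x_1,\dots,x_h$ are independent;
\item[(ii)] any two of $x_i$, $x_j$, $y^s_{ij}$ determine the third;
\item[(iii)] $y^s_{ij}$ and $y^{s'}_{jl}$ determine $y^{s''}_{il}$ whenever $i<j<l$ and $(s,s',s'')\in\mathcal{R}$.
\end{enumerate}
Then the supports of the $x_i$ can be identified with a group $G$ of order $Q$ so that $y^1_{ij}$ is equivalent to $x_ix_j^{-1}$. If $\Gamma$ has no nontrivial finite quotient, then every $y^s_{12}$ is equivalent to $y^1_{12}$.
\end{lemma}

\begin{proof}
Any two of $x_i,x_j,y^s_{ij}$ have joint entropy $2\log Q$ and are therefore independent. By Lemma \ref{lem:uniform}(a), all the variables are uniform on $Q$ values. Each value of $y^s_{ij}$ thus defines a bijection from the values of $x_j$ to the values of $x_i$. We obtain a set $\mathcal{P}^s_{ij}$ of $Q$ bijections with pairwise disjoint graphs.

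Let $(s,s',s'')\in\mathcal{R}$, $\varphi\in\mathcal{P}^s_{ij}$ and $\psi\in\mathcal{P}^{s'}_{jl}$. By (i), all the triples $(x_i,x_j,x_l)=(\varphi\psi(v),\psi(v),v)$ occur. They share the values of $y^s_{ij}$ and $y^{s'}_{jl}$, so by (iii) they share the value of $y^{s''}_{il}$. Hence
\begin{equation}\label{eq:compose}
\mathcal{P}^s_{ij}\,\mathcal{P}^{s'}_{jl}\subseteq\mathcal{P}^{s''}_{il}.
\end{equation}
Identify the supports of the $x_i$ so that every $\mathcal{P}^1_{i,i+1}$ contains the identity. By Eq.~\eqref{eq:compose}, every $\mathcal{P}^1_{ij}$ then contains the identity. The triples $(s,1,s)$ and $(1,s,s)$ give $\mathcal{P}^s_{ij}\subseteq\mathcal{P}^s_{il}\supseteq\mathcal{P}^s_{jl}$ for $i<j<l$. All these sets have size $Q$, so $\mathcal{P}^s_{ij}=\mathcal{P}^s$ does not depend on $i$ and $j$.

The set $G=\mathcal{P}^1$ is closed under composition, so it is a group. It acts regularly, because its $Q$ elements have disjoint graphs. Identifying this action with left multiplication on $G$ proves the first claim.

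For $\varphi\in\mathcal{P}^s$, Eq.~\eqref{eq:compose} and a comparison of sizes give $\varphi G=\mathcal{P}^s=G\varphi$. So $\mathcal{P}^s$ is a coset of $G$ in its normalizer $\widehat G$ in the symmetric group. By Eq.~\eqref{eq:compose}, the assignment $s\mapsto\mathcal{P}^s$ defines a homomorphism from $\Gamma$ to the finite group $\widehat G/G$. If $\Gamma$ has no nontrivial finite quotient, then $\mathcal{P}^s=G$ for every $s$, which proves the second claim.
\end{proof}

\subsection{Prime powers and the linear program}

\begin{corollary}\label{cor:prime}
For every prime $p$ there is a profile whose spectrum is exactly $\{p,p^2,p^3,\dots\}$.
\end{corollary}

\begin{proof}
Let $h=p+1$, and let $\mathfrak{M}$ be the matroid of the linear forms
\begin{equation*}
x_i\quad(1\le i\le h),\qquad y_{ij}=x_i-x_j\quad(i<j),\qquad z=x_1+\dots+x_h
\end{equation*}
over $\mathbb{F}_p$. For $p=2$ this is the Fano plane. If $q$ is a power of $p$, these forms define a linear realization over $\mathbb{F}_{q^2}$.

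Conversely, take an entropic realization in base $Q=q^2$ and denote its variables by the same letters. Lemma \ref{lem:group} with $\mathcal{G}=\{1\}$ gives a group $G$ of order $Q$ such that $y_{ij}$ is equivalent to $x_ix_j^{-1}$. For each $l$, the coefficients of the form $z-x_l$ add up to $p=0$. So $z$ is determined by $x_l$ and the $y_{ij}$ with $i,j\ne l$. As a function on $G^h$, it is therefore invariant under the map $\mu_l(\gamma)$ that multiplies every coordinate except $x_l$ on the right by $\gamma\in G$.

The composition of $\mu_2(\gamma),\dots,\mu_h(\gamma)$ and $\mu_1(\gamma^{1-p})$ replaces $x_1$ by $x_1\gamma^p$ and fixes the other coordinates. Since $z,x_2,\dots,x_h$ determine $x_1$, we get $\gamma^p=1$ for every $\gamma\in G$. Hence $Q$ is a power of $p$, and Theorem \ref{thm:main} completes the proof.
\end{proof}

The linear program of \cite[Sec.~V\,A]{GLB26} combines the mixed-dimensional MacWilliams and shadow identities into a necessary condition for a code to exist. It cannot detect restrictions of this kind.

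\begin{corollary}\label{cor:lp}
For the profile of Corollary \ref{cor:prime}, the linear program of \cite{GLB26} with the QMDS parameters is feasible for every sufficiently large $q$, although a code exists only when $q$ is a power of $p$.
\end{corollary}

\begin{proof}
The unknowns of the program are indexed by the sub-multisets of $\{w_1,\dots,w_n\}$. The profile determines which constraints are equalities, and all coefficients are rational functions of $q$. By the Tarski--Seidenberg theorem \cite{BCR}, the real numbers $q>1$ for which the program is feasible form a finite union of points and intervals. This set contains all powers of $p$, so it contains a half-line.
\end{proof}

\begin{remark}
The same argument applies to any necessary condition that, for a fixed profile, asks for a solution of a fixed finite system of polynomial equations and inequalities in $q$ and auxiliary real unknowns.
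\end{remark}

\subsection{Undecidability}

We use the theorem of Bridson and Wilton \cite{BridsonWilton} that no algorithm decides whether a finitely presented group has a nontrivial finite quotient. This remains true for perfect groups. Indeed, the abelianization is computable, and a finitely presented group with nontrivial abelianization has a nontrivial finite cyclic quotient.

\begin{theorem}\label{thm:undecidable}
Fix an integer $b\ge2$ and a rational $\varepsilon>0$, and consider profiles $P$ with $\max_iw_i\le(1+\varepsilon)\min_iw_i$.
\begin{enumerate}
\item[(a)] No algorithm decides whether $\Spec(P)$ is nonempty.
\item[(b)] No algorithm decides whether $\Spec(P)$ contains a power of $b$.
\item[(c)] No computable function of $P$ bounds the least element of $\Spec(P)$ for all $P$ with nonempty spectrum.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma$ be a perfect group presented as in Eq.~\eqref{eq:presentation}. By adding a second symbol for the identity, we may assume that $|\mathcal{G}|\ge2$. Let $\Omega$ consist of $x_1,x_2,x_3$ and the symbols $y^s_{12},y^s_{23},y^s_{13}$ for $s\in\mathcal{G}$. Assign rank zero to $\emptyset$, rank one to the singletons, rank three to $\{x_1,x_2,x_3\}$ and to $\Omega$, and rank two to the sets
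\begin{equation*}
\{x_i,y^s_{ij}\},\qquad\{x_j,y^s_{ij}\},\qquad\{x_i,x_j,y^s_{ij}\},\qquad
\{y^s_{12},y^{s'}_{23},y^{s''}_{13}\}\ \text{ for }(s,s',s'')\in\mathcal{R},\qquad F_*=\{y^s_{12}:s\in\mathcal{G}\}.
\end{equation*}
These values satisfy Eq.~\eqref{eq:pattern}, so they define a rank pattern $\mathfrak{M}$. We claim that $\Spec(P_\mathfrak{M})$ contains a power of $b$ if $\Gamma$ has a nontrivial finite quotient, and is empty otherwise.

Suppose that $\Gamma$ has a nontrivial finite quotient $\overline\Gamma$, and let $p$ be a prime dividing $b$. Since $\overline\Gamma$ is perfect, it is not a $p$-group. Its regular representation over $\mathbb{F}_p$ therefore has a nontrivial composition factor $U_p$, for otherwise $\overline\Gamma$ would embed in a group of unitriangular matrices. Being irreducible and nontrivial, $U_p$ has no nonzero vector fixed by $\Gamma$. A direct sum of suitably many copies of each $U_p$ is a finite abelian group $U$ of order $q^2$, where $q$ is a power of $b$, on which $\Gamma$ acts with no nonzero fixed element.

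Consider the code formed by the words
\begin{equation*}
x_1,x_2,x_3\in U,\qquad y^s_{ij}=x_i-s\cdot x_j .
\end{equation*}
It is a group, so the fibres of each restriction map have equal size. Any two of $x_i,x_j,y^s_{ij}$ range over $U^2$ and determine the third. For $(s,s',s'')\in\mathcal{R}$, the pair $(y^s_{12},y^{s'}_{23})$ ranges over $U^2$ and $y^{s''}_{13}=y^s_{12}+s\cdot y^{s'}_{23}$. Finally, the coordinates in $F_*$ determine $x_2-s\cdot x_2$ for every $s$. As $U$ has no nonzero fixed element, they determine $x_2$, and then $x_1$. The code is thus a realization of $\mathfrak{M}$ over $q^2$ symbols, and $q\in\Spec(P_\mathfrak{M})$ by Theorem \ref{thm:main}(a).

Conversely, suppose that $q\in\Spec(P_\mathfrak{M})$. By Theorem \ref{thm:main}(b), there is an entropic realization in base $Q=q^2$. The prescribed ranks give conditions (i) and (ii) of Lemma \ref{lem:group}. The variables $y^s_{12}$, $y^{s'}_{23}$ and $x_2$ determine $x_1,x_2,x_3$, so $H(y^s_{12},y^{s'}_{23})\ge2\log Q$. Together with the prescribed rank of $\{y^s_{12},y^{s'}_{23},y^{s''}_{13}\}$, this gives condition (iii). If $\Gamma$ had no nontrivial finite quotient, all the variables in $F_*$ would be equivalent. Their joint entropy would then be $\log Q$ instead of $2\log Q$. This proves the claim, and (a) and (b) follow from the theorem of Bridson and Wilton.

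For a given profile and a given $q$, the existence of a code is the solvability of a finite system of real polynomial equations with rational coefficients, which is decidable \cite{BCR}. A computable bound as in (c) would therefore contradict (a).
\end{proof}

With $b=2$, the theorem concerns parties that are registers of qubits. Given their relative sizes and the erasure threshold, one cannot decide in general whether some common rescaling of these numbers admits a code that attains the Singleton bound.

\section{Conclusions}

We have shown that the impurity forced by the two mixed-dimensional Singleton bounds changes the nature of the existence problem for QMDS codes. When the bounds agree, every large prime power is an admissible base. When they differ, saturation can prescribe the entropies of a reduced state so rigidly that the state carries a classical representation of any chosen loopless matroid, and every such representation extends to a QMDS code. As a result, existence can depend on the prime divisors of the base, and whether any base is admissible is undecidable. This holds even when the logarithms of the local dimensions are nearly equal in ratio.

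Two limitations suggest further questions. First, our profiles have large weights, and their number of distinct local dimensions is not bounded. We do not know whether nonemptiness of the spectrum is decidable for systems with two, or boundedly many, distinct local dimensions. Second, Lemma \ref{lem:markov} needs exact equalities, so our nonexistence results do not exclude codes of dimension $q^{k-o(1)}$ as $q$ grows. Whether one can decide when the Singleton bound is approached in this weaker sense remains open.

\end{document}
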